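# Exponential Sample Complexity of Ergodic Zero-Sum Games with Private Observations and Sharp Rates for Finite Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of learning in average reward zero-sum games with a rapidly mixing hidden state, where both players see the rewards and all other information is private. Suppose that any two transition probabilities into the same state are within a constant factor of each other. We show that estimating the value within $\varepsilon$ then takes $\exp(\Theta(\varepsilon^{-1/2}))$ samples for games of size $\mathrm{poly}(1/\varepsilon)$, even with a simulator that exposes the state. If only the Dobrushin coefficient is bounded below, by $\delta\le1/9$, the sample complexity for a fixed number of candidate games is $\delta^{-\Theta(1/\varepsilon)}$. For fixed mixing constants, the corresponding minimax regrets over $T$ stages are $\Theta(T/\ln^2T)$ and $\Theta(T/\ln T)$. Hence the polynomial guarantees that ergodicity provides for a single agent and for fully observed games do not extend to private observations, even in quasi-polynomial form. The results follow from matching upper and lower bounds on the error of finite window approximations.

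## 1. Introduction

Partially observed stochastic games are the basic model of multi-agent reinforcement learning with imperfect information. In long-run problems, the usual assumption that makes learning efficient is ergodicity: if the state forgets its past quickly, a small error in the model has a small effect on the value. This paper asks whether ergodicity still gives polynomial, or at least quasi-polynomial, sample complexity when two opposed players do not share their observations. This is a long-run form of the statistical part of the question in [10], on whether partially observed multi-agent learning can be efficient. We show that the answer is negative, and we find the exact rates.

**On learning under ergodicity.** For fully observed stochastic games, [2] gives guarantees that are polynomial in the mixing time, and [13] obtains regret of order $\sqrt T$, up to logarithmic factors, in the ergodic case. For a single agent with partial observations, [14] obtains regret $\tilde O(T^{2/3})$ under ergodicity and identifiability conditions.

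**On partially observed games.** Quasi-polynomial algorithms are known for observable games with common observations [6] or with information sharing [10]. Reference [7] dispenses with sharing for potential games with decoupled dynamics. The obstruction proved in [10] for games without sharing is computational. For episodic games, [9] gives self-play guarantees that are polynomial in the horizon under a revealing condition, and a regret lower bound that is exponential in the horizon against an unobserved opponent. These results do not determine what happens when the state mixes in a constant number of stages.

**On long-run values.** Games with a hidden state need not have a limit value [15]. Existence is known for two privately observed uncontrolled chains [5]. For public actions and signals, [4] proves existence and approximability under a Doeblin condition on the common belief. Our games have no common belief, and our subject is the rate of approximation.

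**On the techniques.** We replace the law of the state at the start of a window by a surrogate, a device used for a single agent in [8]. There the surrogate is fixed, whereas here a player chooses it. The upper bound also uses Riesz's rising sun argument and a two-sided Skorokhod reflection of a likelihood ratio. The lower bound uses the idea of checking an untrusted memory [1] and a form of the information checking of [12].

**Contributions.**

- (i) In Section 3, we bound the error of windows of length $n$ by $O(\ln(2/\delta)/\ln n)$ under a Dobrushin condition, and by the square of this under a bounded ratio condition (Theorem 3.1).
- (ii) In Section 4, which contains the main construction, we show that both rates are attained (Theorem 4.1). The second is attained by games of size polylogarithmic in $n$.
- (iii) In Section 5, we derive the sample complexity (Theorem 5.1) and the minimax regret (Theorem 5.2).

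## 2. Zero-Sum Games with Private Observations and Mixing Conditions

All sets are finite. At stage $t$ the hidden state is $X_t$, and the following happens.

1. A pair of private observations is drawn from a kernel given $X_t$.
2. Players 1 and 2 simultaneously choose actions $A_t$ and $B_t$.
3. A reward $R_t\in[0,1]$ and a pair of private feedback signals are drawn from a kernel given $Z_t=(X_t,A_t,B_t)$.
4. The next state is drawn, with fresh randomness, from $\mathcal T_{Z_t}$.

We call the laws $\mathcal T_z$ the *rows* of the game. Each player sees the rewards and its own observations, actions and feedback. Player 1 maximizes and player 2 minimizes the expectation of $S_n=R_1+\dots+R_n$. Strategies may be randomized and may use the player's whole history. We write $J_n(z,\sigma,\tau)$ for $E[S_n]$ when $X_1\sim\mathcal T_z$ and the strategies are $\sigma,\tau$.

**Assumption 2.1 (Dobrushin condition).** For all $z,z'$, we have $\sum_x\min\{\mathcal T_z(x),\mathcal T_{z'}(x)\}\ge\delta$.

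**Assumption 2.2 (Bounded ratios).** For all $z,z',x$, we have $\mathcal T_z(x)\ge\delta\,\mathcal T_{z'}(x)$.

The second assumption implies the first, and it holds whenever all transition probabilities are at least $\delta$. Neither restricts the observations. Throughout,
$$\Lambda_n:=\frac{\ln(2/\delta)}{\ln n}.$$

## 3. Finite Window Games and Their Approximation Error

Consider $n$ stages in which one of the players secretly selects the initial row. The two resulting values are
$$U_n=\min_\tau\max_{z,\sigma}J_n(z,\sigma,\tau),\qquad W_n=\max_\sigma\min_{z,\tau}J_n(z,\sigma,\tau),$$
with $U_0=W_0=0$. Let $\tau_n^*$ and $\sigma_n^*$ attain the outer optima.

Given everything that has happened up to the end of a stage, the law of the next state is a row, and the opponent's continuation is a strategy. This gives the following *restart property*. If player 2 starts a fresh copy of $\tau^*_n$ after any stage, the next $n$ rewards have conditional expected sum at most $U_n$. Likewise, $\sigma_n^*$ secures at least $W_n$. In particular,
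$$lW_n\le W_{nl}\le U_{nl}\le nU_l.\tag{3.1}$$

**Theorem 3.1.** *Let $n\ge2$ and $\Delta_n=(U_n-W_n)/n$.*

*(i) Under Assumption 2.1, $\Delta_n\le12\Lambda_n$.*

*(ii) Under Assumption 2.2, $\Delta_n\le64\Lambda_n^2$.*

The proof rests on a statement about two random sequences, proved in Appendix A.

**Lemma 3.2.** *Let $P,Q$ be strictly positive laws of $(R_1,\dots,R_k)$, where each $R_t$ takes values in a finite subset of $[0,1]$. Let $\bar r\in[0,1]$ and $0<\varepsilon\le1/2$. Suppose that every stopping time $1\le\theta\le k$ satisfies*
$$E_Q[S_\theta-(\bar r+\varepsilon)\theta]\ge-1,\qquad E_P[S_\theta-(\bar r-\varepsilon)\theta]\le1.$$

*(i) If $\sum\min(P,Q)\ge\delta$, then $k\varepsilon\le4\delta^{-3/\varepsilon}$.*

*(ii) If $P\ge\delta Q$, then $k\varepsilon\le4\delta^{-2/\sqrt\varepsilon}$.*

*Proof of Theorem 3.1.* Assume $\Delta_n>0$. Put $\varepsilon=\Delta_n/4$ and $\bar r=(U_n+W_n)/(2n)$.

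Let $k_1$ maximize $U_l-(\bar r+\varepsilon)l$ over $0\le l\le n$. The maximum is at least $\varepsilon n$ and $U_l\le l$, so $k_1\ge\varepsilon n$. By the minimax theorem, there is a random pair $(z,\sigma)$ that secures $U_{k_1}$ in $k_1$ stages against every strategy of player 2.

Take any strategy $\tau$ and any stopping time $1\le\theta\le k_1$ of the reward sequence. Player 2 sees the rewards, so it can follow $\tau$ until $\theta$ and then switch to $\tau^*_{k_1-\theta}$. By the restart property and the choice of $k_1$,
$$U_{k_1}\le E[S_\theta+U_{k_1-\theta}]\le E[S_\theta-(\bar r+\varepsilon)\theta]+U_{k_1}.$$
Thus $(z,\sigma)$ guarantees $E[S_\theta-(\bar r+\varepsilon)\theta]\ge0$ for every such $\theta$, against every opponent.

Exchanging the players and replacing $R_t$ by $1-R_t$, we obtain $k_2\ge\varepsilon n$ and a random pair $(z',\tau)$. This pair guarantees $E[S_\theta-(\bar r-\varepsilon)\theta]\le0$ for every stopping time $1\le\theta\le k_2$, against every opponent.

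Draw the two pairs independently, and let $\sigma$ play $\tau$ for $k=\min(k_1,k_2)$ stages. Let $Q$ be the law of the rewards when $X_1\sim\mathcal T_z$, and let $P$ be their law when $X_1\sim\mathcal T_{z'}$. The first guarantee applies to $Q$ and the second to $P$.

Given the pairs, the two laws are images of two rows under the same kernel. Hence Assumption 2.1 gives $\sum\min(P,Q)\ge\delta$, and Assumption 2.2 gives $P\ge\delta Q$. Mix both laws with the uniform law, giving the latter weight $1/(2k)$. This makes them strictly positive, preserves these relations, and changes the guarantees by less than one. Lemma 3.2 therefore applies.

Since $k\ge\varepsilon n$ and $\varepsilon\le1/4$, in case (i) we get
$$\ln n\le\ln(4/\varepsilon^2)+3\varepsilon^{-1}\ln(1/\delta)\le3\varepsilon^{-1}\ln(2/\delta).$$
In case (ii) we get
$$\ln n\le\ln(4/\varepsilon^2)+2\varepsilon^{-1/2}\ln(1/\delta)\le4\varepsilon^{-1/2}\ln(2/\delta).$$
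Substituting $\varepsilon=\Delta_n/4$ completes the proof. ∎

By (3.1), the intervals $[W_n/n,U_n/n]$ intersect pairwise. Their lengths tend to zero, so they have exactly one common point $v$:
$$v-\Delta_n\le W_n/n\le v\le U_n/n\le v+\Delta_n.\tag{3.2}$$
By repeating $\sigma_n^*$ or $\tau_n^*$ from stage 2 onwards, each player secures $v$ within $\Delta_n+n/T$ on average over $T$ stages, from any initial state. Thus $v$ is the long-run (uniform) value of the game.

**Remark 3.1.** A single agent does much better. Suppose that player 2 has one action and Assumption 2.2 holds. Let $(z,\sigma)$ attain $U_n$, and let $f(x)$ be the expected sum under $\sigma$ when $X_1=x$. The function $1+U_n-f$ is nonnegative and has mean one under $\mathcal T_z$. Its mean under any row is therefore at most $1/\delta$, which gives $\Delta_n\le1/(\delta n)$. ⋄

## 4. Games in Which the Error Decays No Faster

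**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, and in each of the two cases below, there is a game $G$ with a state $*$ such that:*

*(a) Starting from $*$, player 2 can ensure $E[S_n]\le n(v(G)-\Delta)$.*

*(b) Let $G'$ be obtained from $G$ by sending the next state to $*$ with probability $1/n$ at every stage. Then $v(G')\le v(G)-\Delta$.*

*Case I. For any given $\delta\le1/9$, both games satisfy Assumption 2.1, and $\Delta=c\min\{1,\Lambda_n\}$.*

*Case II. Both games satisfy Assumption 2.2 with $\delta=1/9$, all their sets have size $(\ln n)^{O(1)}$, and $\Delta=c/\ln^2n$.*

In these games, player 2 buys a sequence of bets with slowly growing stakes on a secret held by player 1. The state mixes too fast to keep the accounts, so player 1 keeps them in a ledger. The bets are fair, or nearly so, as long as the ledger is reported truthfully. Player 1 can cancel a debt by misreporting, but this gives player 2 a hint about the new secret. Consequently, once player 2 has an edge, player 1 cannot remove it cheaply.

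### 4.1. The construction

We use the following parameters, where $c_0$ is a small absolute constant fixed in Appendix B.

| | Secret bits $M$ | Hint strength $\rho$ | Bet sensitivity $\beta$ |
|---|---|---|---|
| Case I | $m$ | $\min\{\frac12,\frac{\ln(1/\delta)}{192\ln n}\}$ | $1$ |
| Case II | $1$ | $\frac12$ | $c_0/\ln^2n$ |

Here
$$h=\beta\rho/16,\qquad s_j=(1+h)^{j-1},$$
and $m$ is the least integer with $s_{m+1}\ge n$. Thus $m\le3\ln n/h$. A *secret* is a vector $u\in\{\pm1\}^M$. In Case II, $u_j$ denotes its only coordinate for every $j$.

**The ladder.** The *positions* are $(j,\mathrm{pay})$ and $(j,\mathrm{collect})$ for $1\le j\le m$, together with a terminal position, which we also write as $(m+1,\mathrm{pay})$. Given a secret $u$ and a guess $g\in\{\pm1\}$, one step produces a transfer $e$ to player 1 as follows.

- At $(j,\mathrm{pay})$ with $j\le m$, we have $e=1$, and a bet takes place with probability $1/s_j$. Player 2 wins it with probability $(1+\beta gu_j)/2$. A win leads to $(j,\mathrm{collect})$ and a loss leads to $(j+1,\mathrm{pay})$.
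- At $(j,\mathrm{collect})$, we have $e=-2$, and the position moves to $(j+1,\mathrm{pay})$ with probability $1/s_j$.
- At the terminal position, $e=0$.

In all other events the position is unchanged. A *paying* position is one of the first kind.

**Ledgers.** Let $\mathbb F$ be the smallest field of characteristic two that can encode all pairs $(\ell,u)$ of a position and a secret, and that has at least $2n^3$ elements in Case I and $128$ elements in Case II. Write $[\ell,u]$ for the code of a pair.

A *ledger* is $w=(\ell,u,c',c'')$ with *masks* $c',c''\in\mathbb F$. We regard it as an element of $\mathbb F^3$, and hence as a binary vector. Its *fingerprint* at $\varphi\in\mathbb F$ is
$$H(w,\varphi)=c'+c''\varphi+[\ell,u]\varphi^2.$$
Two distinct ledgers have equal fingerprints at no more than two points. For a binary vector $i$ of the same length as $w$, let $\chi_i(w)=(-1)^{\langle i,w\rangle}$.

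**States.** Put $\rho_0=1/2$ and $\rho_1=\dots=\rho_M=\rho$. Every row is one of the laws $\mathcal T^w$, indexed by ledgers. Under $\mathcal T^w$ the state has the following independent components.

- For $j=0,\dots,M$, there is a pair $(i_j,\zeta_j)$. The vector $i_j$ is uniform, and $\zeta_j$ is $\chi_{i_j}(w)$ times an independent sign of mean $\rho_j$.
- There are coins for one ladder step. They take $O(m)$ values, and their law does not depend on $w$.

There is one further state, $*$. The players receive no observations before they act.

**One stage.** Player 1 submits a reported ledger $\hat w$, a proposed secret and two masks. Player 2 submits a position or the symbol "restart", a guess $g$, and two points $\varphi,\varphi'\in\mathbb F$.

A *restart* occurs if the state is $*$, or if the first entry of player 2 differs from the position in $\hat w$. In that event $e=0$, the new position is $(1,\mathrm{pay})$, and the new secret is the proposed one. Otherwise the ladder makes one step from the position and secret in $\hat w$, and that secret is kept.

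The new position and secret, with the submitted masks, form the new ledger $w_t$. It is a function of the state and the actions. The next state has law $\mathcal T^{w_t}$.

The feedback kernel draws conditionally independent signs $\xi_0,\dots,\xi_M$. The mean of $\xi_j$ is $(\rho_j-\zeta_j\chi_{i_j}(\hat w))/2$, or $\rho_j/2$ if the state is $*$. The reward is
$$R_t=\tfrac12+\tfrac1{28}\Gamma_t,\qquad\Gamma_t=e-12\xi_0.$$
Both players are told the new position, whether a restart occurred, and whether the state was $*$. In particular, player 1 knows $w_t$. Player 2 also receives $H(\hat w,\varphi')$, $H(w_t,\varphi)$ and the *hint* $(\xi_ju_j)_{1\le j\le M}$, where $u$ is the new secret.

Call stage $t$ *regular* if $X_t\ne*$ and $\hat w=w_{t-1}$, and *irregular* otherwise. For uniform $i$, the sign $\chi_i(w)\chi_i(\hat w)$ is uniform whenever $w\ne\hat w$. Hence, given the past and the current actions, the $\xi_j$ are independent of each other and of the ladder coins, and
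$$E\xi_j=0\ \text{ at a regular stage},\qquad E\xi_j=\rho_j/2\ \text{ at an irregular stage}.\tag{4.1}$$

### 4.2. Analysis

The following two lemmas are proved in Appendix B. Both assume that $n$ is large enough.

**Lemma 4.2.** *We have $v(G)\ge\frac12-\frac{0.2h}{28}$.*

**Lemma 4.3.** *In $G$ started from $*$, player 2 has a strategy under which $E\sum_{t\le k}\Gamma_t\le-0.9hk$ for all $k\le n$ and all strategies of player 1.*

*Proof of Theorem 4.1.* We first check the mixing conditions. In Case II, each of the two pairs $(i_j,\zeta_j)$ has likelihood ratio at most $3$ between any two rows. So Assumption 2.2 holds with $\delta=1/9$. Also $|\mathbb F|=O(m)=O(\ln^3n)$, which gives the size bound.

In Case I, the Hellinger affinity $\mathcal A=\sum_x\sqrt{\mathcal T^w(x)\mathcal T^{w'}(x)}$ satisfies
$$\mathcal A^2\ge\tfrac34(1-\rho^2)^m\ge\tfrac34e^{-2m\rho^2}\ge\tfrac34e^{-96\rho\ln n}\ge\tfrac34\sqrt\delta.$$
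By Cauchy–Schwarz, $\sum\min(\mathcal T^w,\mathcal T^{w'})\ge\mathcal A^2/2$, and this is at least $\delta$ because $\delta\le1/9$. Mixing all rows with the same point mass preserves both assumptions, so they also hold for $G'$.

The two lemmas give (a) with $\Delta=h/40$.

For (b), the visits to $*$ in $G'$ occur independently of the play, and they divide time into epochs. In each epoch, player 2 uses the strategy of Lemma 4.3 for up to $n$ stages. That strategy only needs a fresh uniform $\varphi$ at its first stage, so it suffices to learn of a visit after it occurs. For the rest of the epoch, player 2 forces restarts, which gives $E\Gamma_t\le0$ by (4.1).

A given stage is among the first $n$ of its epoch with probability at least $1-(1-1/n)^n>0.63$. Hence $v(G')\le\frac12-\frac{0.56h}{28}$. Together with Lemma 4.2, this gives (b) with $\Delta=h/80$. In both cases $h$ has the order claimed. ∎

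## 5. Sample Complexity and Regret

A *simulator* accepts any triple $(x,a,b)$ and returns one sample from each of the three kernels, including the next state. An *$\varepsilon$-estimator* makes adaptive queries and returns $v$ within $\varepsilon$ with probability at least $2/3$. The *size* $d$ of a game is the total number of entries in its kernels.

**Theorem 5.1.** *Let $\varepsilon$ be smaller than an absolute constant.*

*(i) Under Assumption 2.2, $d^2(2/\delta)^{O(1/\sqrt\varepsilon)}$ queries suffice. For $\delta=1/9$, there are two games of size $\mathrm{poly}(1/\varepsilon)$ such that an $\varepsilon$-estimator valid for both needs $\exp(\Omega(1/\sqrt\varepsilon))$ queries.*

*(ii) Under Assumption 2.1, $d^2(2/\delta)^{O(1/\varepsilon)}$ queries suffice. If the game belongs to a known list of $K$ games, $d^2$ can be replaced by $K^2\ln(2K)$. For every $\delta\le1/9$, there is a list of two games that requires $\delta^{-\Omega(1/\varepsilon)}$ queries.*

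*Proof.* Use Theorem 3.1 to choose $n$ with $\Delta_n\le\varepsilon/2$. We may take $n=(2/\delta)^{O(1/\sqrt\varepsilon)}$ in (i) and $n=(2/\delta)^{O(1/\varepsilon)}$ in (ii). Put $\eta=\varepsilon/(6n)$.

A window involves $3n$ draws from the kernels. Suppose that every conditional law of a model is within total variation distance $\eta$ of the true one. By coupling, the two values of $W_n/n$ then differ by at most $\varepsilon/2$. By (3.2), the model's $W_n/n$ is within $\varepsilon$ of $v$.

Empirical frequencies from $O(d/\eta^2)$ queries per triple give such a model with probability at least $2/3$. For a list, consider each pair of candidates that differ by more than $\eta$ in some conditional law. Test that law with $O(\ln(2K)/\eta^2)$ queries and discard the loser. With probability at least $2/3$ the true game wins all its tests, and then any survivor is such a model.

For the lower bounds, apply Theorem 4.1 with $n=\lfloor e^{c_1/\sqrt\varepsilon}\rfloor$ in Case II and $n=\lfloor\delta^{-c_1/\varepsilon}\rfloor$ in Case I. For a small absolute constant $c_1$, we have $\Delta>2\varepsilon$. The answers to a query in $G$ and $G'$ can be coupled so that they differ with probability at most $1/n$. The laws of the two outputs must be at distance at least $1/3$, so at least $n/3$ queries are needed. ∎

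We now let player 1 learn from a single trajectory, using only its own information. The initial state and the opponent are arbitrary. As in [13], the *regret* is $Tv-E[S_T]$.

**Theorem 5.2.** *Suppose that the game belongs to a known list of $K\le T^{1/4}$ games. There is a learner with regret $O(T\Lambda_T)$ under Assumption 2.1 and $O(T\Lambda_T^2)$ under Assumption 2.2.*

*Conversely, let $\delta\le1/9$ and $T\ge n_0$. In the worst case, even with $K=1$, every learner has regret $\Omega(T\min\{1,\Lambda_T\})$ under Assumption 2.1 and $\Omega(T/\ln^2T)$ under Assumption 2.2.*

*Proof.* The lower bounds are Theorem 4.1(a) with $n=T$.

For the upper bounds, let $n=\lceil\sqrt T\rceil$. Skip the first stage and form $N=\lfloor(T-1)/n\rfloor$ windows. Treat the strategies $\sigma_n^*$ of the $K$ candidates as the arms of a bandit problem, with the average reward of a window as the gain.

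For gains in $[0,1]$ chosen by an adaptive adversary, the expected gain of Exp3 over $N$ rounds is at least that of any fixed arm minus $\sqrt{2NK\ln K}$ [3, Theorem 3.1]. By the restart property, the arm of the true game has conditional expected gain at least $W_n/n$ in every window. By (3.2), the regret is therefore at most
$$T\Delta_n+n+\sqrt{2nTK\ln K}.$$
The last two terms are $O(T^{7/8}\sqrt{\ln T})$. The first is bounded by Theorem 3.1, since $\Lambda_n\le2\Lambda_T$. ∎

## 6. Concluding Remarks and a Discussion

When the players have private information, a constant mixing time does not make the value statistically stable. Perturbing the transitions by $1/n$ can move the value by order $1/\ln^2n$ in a game of polylogarithmic size. Under the Dobrushin condition alone, it can move the value by order $1/\ln n$.

Some limits of these results should be noted. The hard games depend on the target accuracy, and we have not determined the slowest possible rate for one fixed finite game. The games of Case I have size quasi-polynomial in $n$, so it is Case II that excludes bounds polynomial in the size. The dependence on $\delta$ is matched only in Case I. Finally, the lower bounds concern value estimation and regret. They do not bound the memory needed by a strategy that is optimal only in the limit.

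## Appendix A. Proof of Lemma 3.2

For a nonempty reward prefix $\omega$, let $\omega^-$ be its parent and let $r(\omega)$ be its last entry. We define weights $a,b$ recursively, starting from $a(\emptyset)=b(\emptyset)=1$. Put
$$\mu(\omega)=a(\omega^-)Q(\omega),\qquad\nu(\omega)=b(\omega^-)P(\omega).$$
Trim these masses to
$$\bar\mu=\min(\mu,e^\varepsilon\nu),\qquad\bar\nu=\min(\nu,e^\varepsilon\mu),$$
and set $a(\omega)=\bar\mu(\omega)/Q(\omega)$ and $b(\omega)=\bar\nu(\omega)/P(\omega)$. Both weights are positive and nonincreasing along every path. Let
$$L_0=2,\qquad L_t=\sum_{|\omega|=t}(\bar\mu+\bar\nu),\qquad I=\sum_{|\omega|=k}\sqrt{abPQ}.$$
The sequence $L_t$ is nonincreasing, and $L_k\ge2I$.

**Step 1: $k\varepsilon I\le4$.** For $s\in(0,1)$, let $\theta_s$ be the first time at which $a\le s$, or $k$ if there is none. For $t\le k$, we have $\theta_s\ge t$ exactly when $a(R_1,\dots,R_{t-1})>s$. Integrate the hypothesis on $Q$ over $s$, and do the same with $b$ and $P$. Summing over all nonempty prefixes, we get
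$$\sum\mu\,(r-\bar r-\varepsilon)\ge-1,\qquad\sum\nu\,(r-\bar r+\varepsilon)\le1.$$
Since $|r-\bar r|\le1$, subtraction gives
$$\varepsilon\sum_{t=1}^kL_{t-1}=\varepsilon\sum(\mu+\nu)\le2+\sum|\mu-\nu|.$$
The total mass trimmed is at most $2$. After trimming,
$$|\bar\mu-\bar\nu|\le\tanh(\varepsilon/2)(\bar\mu+\bar\nu)\le\tfrac\varepsilon2(\bar\mu+\bar\nu).$$
The right side of the previous inequality is therefore at most $4+\frac\varepsilon2\sum_{t=1}^kL_t$. Hence $\frac\varepsilon2kL_k\le4$, which proves the claim.

**Step 2: a function unchanged by trimming.** Let $\Phi(y)=y^2/(2\varepsilon)$ for $|y|\le\varepsilon$, and $\Phi(y)=|y|-\varepsilon/2$ otherwise. For real $\gamma,\lambda$ and positive $a,b,p,q$, define
$$\Psi_{a,b}(p,q)=(ab)^\gamma p^{1-\lambda}q^\lambda\exp\Big(-\gamma\,\Phi\Big(\ln\frac{aq}{bp}\Big)\Big).$$
Trimming lowers $\ln(ab)$ and $\Phi$ by the same amount, so it leaves $\Psi$ unchanged.

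Fix $a,b$. Then $\Psi=pF(q/p)$, where
$$F(s)=(ab)^\gamma e^{\psi(\ln s)},\qquad\psi(x)=\lambda x-\gamma\Phi(x+\ln(a/b)).$$
The function $F$ is continuously differentiable, and except at two points,
$$s^2F''/F=(\psi')^2-\psi'+\psi''.\tag{A.1}$$
Here $|\psi'-\lambda|\le|\gamma|$ and $\psi''\in\{0,-\gamma/\varepsilon\}$.

If (A.1) is everywhere nonpositive, $\Psi_{a,b}$ is concave and homogeneous of degree one. Its sum over the children of a prefix is then at most its value at that prefix. Since $\Psi=1$ at the empty prefix, induction gives
$$\sum_{|\omega|=k}\Psi_{a(\omega),b(\omega)}(P(\omega),Q(\omega))\le1.\tag{A.2}$$
If (A.1) is everywhere nonnegative, the reverse inequality holds.

**Step 3: part (i).** Take $\lambda=1/2$ and $\gamma=-\kappa$, where $\kappa=\varepsilon/5$. Then (A.1) is at most $\kappa^2-\frac14+\frac15<0$. Since $\Phi\ge0$, inequality (A.2) gives $\sum(ab)^{-\kappa}\sqrt{PQ}\le1$. By Hölder's inequality,
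$$\delta\le\sum\sqrt{PQ}\le\Big(\sum(ab)^{-\kappa}\sqrt{PQ}\Big)^{\frac1{1+2\kappa}}I^{\frac{2\kappa}{1+2\kappa}}.$$
Thus $I\ge\delta^{1+5/(2\varepsilon)}\ge\delta^{3/\varepsilon}$, and Step 1 gives (i).

**Step 4: part (ii).** Take $\gamma=1/2$ and $\lambda=3/2+(2\varepsilon)^{-1/2}$. Then $\psi'\ge1+(2\varepsilon)^{-1/2}$, so (A.1) is nonnegative. The reverse of (A.2) gives
$$1\le\sum\sqrt{abPQ}\,(Q/P)^{\lambda-1/2}\le I\,\delta^{-(\lambda-1/2)}.$$
Thus $I\ge\delta^{2/\sqrt\varepsilon}$, and Step 1 gives (ii). ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

Record the outcome of a bet as $o=1$ if player 2 wins and $o=-1$ otherwise.

In Case II we need the following estimate. Consider at most $m$ signs whose conditional means lie in $[-\beta,\beta]$. Call the sequence *atypical* if some partial sum exceeds $1/(300\beta)$ in absolute value. We have $m\beta^2\le96c_0/\ln n$. For small $c_0$, the accumulated drift $m\beta$ is thus at most $1/(600\beta)$. The maximal Azuma–Hoeffding inequality [11] then gives
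$$\Pr(\text{atypical})\le2\exp\Big(-\frac1{2\cdot600^2\,m\beta^2}\Big)\le n^{-4},\tag{B.1}$$
provided $c_0$ is a sufficiently small absolute constant. If a sequence is not atypical, every partial sum times $\ln\frac{1+\beta}{1-\beta}\le3\beta$ has absolute value at most $1/100$.

### Proof of Lemma 4.2

We bound $U_T$ from below. Player 1 selects the initial row $\mathcal T^{w_0}$, where $w_0$ has position $(1,\mathrm{pay})$, a uniform secret and uniform masks. It then reports truthfully, and submits a fresh uniform secret and masks at every stage. Call the period between two restarts a *session*.

All stages are regular, so the signs $\xi_j$ are independent and uniform. In particular, the hints carry no information.

Each ledger is fingerprinted at most twice. Because its masks are fresh, the first fingerprint is uniform. The second equals the first if the same point is used, and is an independent uniform element otherwise. This holds whatever the secret is. Hence player 2 learns about the current secret only from the bets of the current session.

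Suppose that the position is a paying position $(j,\mathrm{pay})$, and let $\pi_t$ be the mean of $u_j$ given the information of player 2. At other positions, put $\pi_t=0$.

- In Case I, no bet has yet involved $u_j$, so $\pi_t=0$.
- In Case II, the log-odds of $u$ equal $\ln\frac{1+\beta}{1-\beta}$ times the sum of $g\,o$ over the bets of the session. So $|\pi_t|\le1/200$ unless this sequence has become atypical.

In Case II, at most $T$ sessions contain one of the first $T$ ladder steps. By (B.1), each becomes atypical with conditional probability at most $n^{-4}$. After that, its expected number of paying steps is at most $\sum_{j\le m}s_j\le mn$. Since $\beta=32h$,
$$\beta\sum_{t\le T}E\big[|\pi_t|\,;\text{ no restart at }t\big]\le32hT\Big(\frac1{200}+\frac m{n^3}\Big)\le0.2hT.$$
In Case I the left side is zero.

Define the debt $D_t$ to be $2s_j$ if the position after stage $t$ is $(j,\mathrm{collect})$, and zero otherwise. Condition on the information and the action of player 2. The mean of $e_t-(D_t-D_{t-1})$ is then:

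- $1-(1+\beta g\pi_t)\ge-\beta|\pi_t|$ for a step from a paying position;
- zero for any other ladder step;
- nonnegative at a restart.

Since $D_0=0\le D_T$ and $E\xi_0=0$, we obtain $E\sum_{t\le T}\Gamma_t\ge-0.2hT$. Finally, $U_T/T\to v(G)$ by (3.2). ∎

### Proof of Lemma 4.3

**The strategy.** Player 2 always submits the last announced position, a fresh uniform point $\varphi_t$, and $\varphi'_t=\varphi_{t-1}$. At stage 1, the entries other than $\varphi_1$ are arbitrary.

It raises a private *alarm* if a restart occurs or if $H(\hat w_t,\varphi_{t-1})\ne H(w_{t-1},\varphi_{t-1})$. At each alarm it stores the current hint, overwriting the old one. Its guess at level $j$ is coordinate $j$ of the stored hint.

Alarms occur only at irregular stages, and stage 1 raises one. Nothing that player 1 sees up to the end of stage $t$ depends on $\varphi_{t-1}$, and neither do the earlier alarms. An irregular stage therefore fails to raise an alarm with conditional probability at most $2/|\mathbb F|$.

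**The edge of player 2.** Let $\mathcal F_t$ consist of the information of player 1 at stage $t$, including its current action. In Case I, also include the alarms before stage $t$. This information determines which stages up to $t$ are regular.

We claim that, outside an $\mathcal F_t$-measurable event of probability at most $n^{-2}$, a regular stage $t\le n$ at a paying position $(j,\mathrm{pay})$ satisfies
$$y_t:=\beta E[gu_j\mid\mathcal F_t]\ge\beta\rho/4=4h.\tag{B.2}$$
Let $t'<t$ be the last irregular stage. Neither the secret nor the stored hint has changed since the end of stage $t'$.

In Case I, the probability that some irregular stage was missed is at most $2n/|\mathbb F|\le n^{-2}$. If $t'$ raised an alarm, then $gu_j$ is the sign $\xi_j$ drawn at $t'$. The ladder has only moved forward since then, so no bet has used this sign. Its conditional mean is therefore $\rho/2$, by (4.1). This proves (B.2).

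In Case II, condition first on the history of player 1 through stage $t'$. The alarm and the sign $\xi_1$ at that stage are independent. Hence, for the guess stored after that stage,
$$\Pr(gu=1)\ge\tfrac{63}{64}\cdot\tfrac58,$$
so the log-odds of $gu=1$ are at least $0.46$.

The likelihood of the subsequent history of player 1 depends on $gu$ only through $\prod(1+\beta\,gu\,o)$. This product runs over the bets since $t'$, of which there are at most $m$. By (B.1) and a union bound over $t'$, their outcomes are atypical with probability at most $n^{-3}$. Otherwise the log-odds remain at least $0.45$, so
$$E[gu\mid\mathcal F_t]\ge\tanh(0.225)>\tfrac18=\rho/4.$$
This proves (B.2).

**A potential.** Let $V_0=0$. For $1\le t\le n$, define $V_t$ from the position after stage $t$:
$$V_t=\begin{cases}2s_j&\text{at }(j,\mathrm{pay}),\ j\le m,\\ 3hs_j&\text{at }(j,\mathrm{collect}),\\ 2s_{m+1}-ht&\text{at the terminal position.}\end{cases}$$
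Since $s_{m+1}\ge n$, we have $V_t\ge0$. Put $d_t=E[e_t+h+V_t-V_{t-1}\mid\mathcal F_t]$.

If there is no restart, the reported position is the true one. There are four cases.

- At a restart, $d_t\le h+2\le3$.
- At the terminal position, $d_t=0$.
- At $(j,\mathrm{collect})$, $d_t\le-2+h+2(1+h)-3h=0$.
- At a paying position, with $y_t$ computed from the reported secret,
$$d_t\le1+h+\frac{1+y_t}2\,3h+\frac{1-y_t}2\,2(1+h)-2\le4h-y_t.$$

At an irregular stage, $d_t\le3$, and $E[-12\xi_0\mid\mathcal F_t]=-3$ by (4.1).

At a regular stage, there is no restart and $E[\xi_0\mid\mathcal F_t]=0$. By (B.2), $d_t\le0$ outside the exceptional event, and $d_t\le2$ on it.

It follows that $E[\Gamma_t+h+V_t-V_{t-1}]\le2n^{-2}$ for all $t\le n$. Summing over $t\le k$ and using $V_k\ge0=V_0$, we obtain, for large $n$,
$$E\sum_{t\le k}\Gamma_t\le-(h-2n^{-2})k\le-0.9hk.\qquad∎$$

## References

[1] M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor. Checking the correctness of memories. *Algorithmica*, 12, 1994.

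[2] R. I. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3, 2002.

[3] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5, 2012.

[4] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

[5] F. Gensbittel and J. Renault. The value of Markov chain games with incomplete information on both sides. *Mathematics of Operations Research*, 40, 2015.

[6] N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

[7] P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

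[8] A. D. Kara and S. Yüksel. Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research*, 48, 2023.

[9] Q. Liu, C. Szepesvári, and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. In *NeurIPS*, 2022.

[10] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[11] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

[12] T. Rabin and M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. In *STOC*, 1989.

[13] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In *NeurIPS*, 2017.

[14] Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. arXiv:2107.03635, 2021.

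[15] B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, 44, 2016.
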